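# Sequential Binarization: An Exact Binary Representation of Credal Networks with Linear Size and Nearly Optimal Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Credal networks are graphical models whose local probabilities are only known to lie in convex sets. Antonucci, Sun, de Campos and Zaffalon proved that each of them has an equivalent with binary variables. That equivalent can be quadratically larger than the original, and neither its indegree nor its treewidth is bounded in terms of the graph and the numbers of states. We construct an equivalent binary network of linear size with at most two parents per node. If the original has treewidth $w$ and at most $2^k$ states per variable, the new treewidth is at most $(w+1)k+2$, whatever the credal sets. It drops to $(w+1)k+1$ for a logarithmic factor in size. For $w,k\ge2$ we prove that no binarization, of any size, can guarantee less than $(w+1)k$. If auxiliary nodes may be observed, this lower bound is attained exactly, and for any number $d$ of states the optimum is $(w+1)\log_2 d+O(1)$.

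*Key words:* credal networks, credal sets, binarization, treewidth, 2U, imprecise probability, lower bounds

## 1. Introduction

A Bayesian network assigns one mass function to each variable for each state of its parents. A *credal network* (CN, Section 2.1) assigns a polytope of mass functions instead. Binary CNs are of special interest because their polytopes are intervals. The 2U algorithm [2] and its loopy version L2U [3] both rely on this fact.

Antonucci, Sun, de Campos and Zaffalon [1, Theorem 1] showed that every CN is a marginal of a binary CN, and used this to apply L2U to arbitrary networks. Their transformation does not preserve the parameters that govern the cost of inference: size, indegree and treewidth (Section 3.1).

In this paper we strengthen their theorem in all three parameters. The new transformation, called *sequential binarization*, has linear size and indegree two (Section 4.1). Its treewidth is within an additive constant of the number of bits needed to write down a cluster of the original junction tree. With observed auxiliary nodes, even the loss from rounding the numbers of states to powers of two can be removed (Section 4.2).

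We then prove lower bounds that hold for arbitrary binarizations (Section 5). Our size is optimal up to a constant factor, and our indegree is optimal. Our best treewidth is within one of the optimum, and equal to it when observed nodes are allowed. Proofs are in Appendix A.

## 2. Credal Networks and Their Width

### 2.1. Credal Networks

Let $\mathbf X:=(X_1,\dots,X_n)$ be the nodes of a directed acyclic graph. The variable $X_i$ has states $0,\dots,d_i-1$, with $d_i\ge2$, and parents $\Pi_i$. Its *family* is $\Pi_i\cup\{X_i\}$. We write $\Omega_U$ for the set of joint states of a set $U$ of variables, and $[\cdot]$ for the truth value of a condition. Logarithms are in base two.

A (separately specified) CN gives, for each $i$ and each $\pi\in\Omega_{\Pi_i}$, a polytope $K(X_i|\pi)$ of mass functions, listed by its $v_{i\pi}$ vertices. A node is *precise* if all its polytopes are points. A root is *vacuous* if its polytope contains all mass functions. The *strong extension* $K(\mathbf X)$ is the convex hull of the products

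$$P(\mathbf x)=\prod_{i=1}^n P(x_i|\pi_i),\qquad P(X_i|\pi)\in K(X_i|\pi)\ \text{ for all } i,\pi. \tag{1}$$

By multilinearity, the products of local vertices have the same convex hull.

### 2.2. Size and Width

The *size* of the CN is the number of entries in its specification,

$$S:=\sum_{i}\sum_{\pi\in\Omega_{\Pi_i}} d_i\,v_{i\pi}.$$

A *tree decomposition* is a tree of sets of variables, called *bags*, in which every family lies in some bag and the bags containing any given variable form a subtree. Put $k_i:=\lceil\log d_i\rceil$ and define

$$w:=\min\max_U |U|-1,\qquad b:=\min\max_U\sum_{X_i\in U}k_i,\qquad W:=\min\max_U|\Omega_U|.$$

Each minimum is over tree decompositions and each maximum over their bags. Thus $w$ is the *treewidth* (of the moral graph), and $W$ is the size of the largest table in the best junction tree. We call $b$ the *bit width*. We have $\log W\le b$, with equality when all $d_i$ are powers of two.

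### 2.3. Binary Representations

Let $\tilde X_i$ be the $k_i$ bits of $X_i$, and let $\tilde\Pi_i$ and $\tilde{\mathbf X}$ collect the bits of $\Pi_i$ and of $\mathbf X$. A mass function for $\mathbf X$ is identified with one for $\tilde{\mathbf X}$ that vanishes on unused codes.

An *exact binarization* is a binary CN whose nodes include $\tilde{\mathbf X}$ and whose strong extension has marginal $K(\mathbf X)$ on $\tilde{\mathbf X}$. This is the equivalence established in [1].

A *conditional binarization* also has an observation $e$ of some auxiliary nodes. We require $P(e)>0$ throughout its strong extension, and that the mass functions $P(\tilde{\mathbf X}|e)$ form exactly $K(\mathbf X)$. Exact binarizations are the case where nothing is observed. Either kind preserves all inferences.

## 3. Known Transformations

### 3.1. Bit Coding and Control Nodes

The binarization of [4] replaces each variable by its bits and applies the chain rule. It has treewidth at most $b-1$ and is exact for Bayesian networks. For CNs it only gives an outer approximation.

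In [1], exactness is obtained by first adding the control nodes of [5], an idea that goes back to [6]. The control node of $X_i$ has parents $\Pi_i$ and one state for each distinct vertex of the sets $K(X_i|\pi)$. It is then replaced by a completely connected cluster of bits.

Consider a node with $w$ parents, where all variables have $d=2^k$ states and each conditional credal set has $v$ vertices of its own. The last control bit has at least $2wk+\log v-1$ parents, so the treewidth is at least this large. Its table has at least $vd^{2w}/2$ rows, which is quadratic in $S$ for fixed $v$ and $d$. The bound of [1] on one iteration of L2U is then of order $S^4\log S$.

### 3.2. Related Techniques

Several known ideas enter our constructions. Tables were decomposed by multiplexer nodes in [7], and reductions of precise models to binary ones are studied in [8]. Mauá, de Campos and Zaffalon [9] replace a decision node by a chain of chance nodes driven by parentless decisions, and our gadget is a chain in that spirit. Coding such a chain directly in bits would put two copies of the variable in one family and repeat a full table at every link. We avoid both costs.

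Lemma 2 adapts the *conditionally clean* workspace technique from quantum circuit design; see Khattar and Gidney [10] and the work credited there. Theorem 2 uses Pearl's virtual evidence [11]. Its second part works bag by bag, like the width-preserving reductions of [12].

Treewidth lower bounds that allow auxiliary variables are known for CNF encodings, through communication complexity [13]. They hold up to constant factors. The additive precision needed here requires a different argument.

## 4. Sequential Binarization

### 4.1. Exact Binarization

We describe binary networks by *programs*, that is, fixed lists of instructions on one-bit registers. Some registers initially hold input nodes. Each instruction creates a node and stores it in a register. The new node is either a vacuous root, written "?", or a precise node whose parents are the nodes currently held in at most two registers.

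Give each instruction the bag consisting of its new node and the nodes held just before it. With $r$ registers, this is a path of bags of size at most $r+1$. It covers the families of the new nodes, and each node occurs in consecutive bags. The first bag contains the inputs, and the last contains the final contents of the registers.

Fix $X_i$, and let $q_{\pi1},q_{\pi2},\dots$ be the vertices of $K(X_i|\pi)$. Take a Gray code $g_0=0,g_1,\dots,g_{2^{k_i}-1}$: a list of all $k_i$-bit strings in which $g_t$ differs from $g_{t-1}$ in a single position $c(t)$.

The *gadget* of $X_i$ has read-only registers holding $\tilde\Pi_i$, registers $R=(R_1,\dots,R_{k_i})$, and one more register $G$. It first sets $R\leftarrow0$. Then, for each $\pi\in\Omega_{\Pi_i}$ and $j=1,\dots,v_{i\pi}$, it runs the following *block*, where $\tau_t:=\sum_{s\ge t}q_{\pi j}(g_s)$.

1. $G\leftarrow1$ if $j=1$, and $G\leftarrow\,?$ otherwise.
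2. $G\leftarrow G\wedge[\Pi_i=\pi]$, by one instruction per parent bit.
3. $R_l\leftarrow R_l\wedge\neg G$, for $l=1,\dots,k_i$.
4. For $t=1,\dots,2^{k_i}-1$: first $G\leftarrow G\wedge\mathrm{coin}(\tau_t/\tau_{t-1})$, then $R_{c(t)}\leftarrow R_{c(t)}\oplus G$.

Here $G\wedge\mathrm{coin}(\rho)$ is a single node. It equals one with probability $\rho$ if $G=1$ and is zero otherwise, and we set $0/0:=0$. The final nodes in $R$ are $\tilde X_i$.

The *sequential binarization* is the union of the gadgets. A second version shares the work of step 2 among the blocks (Lemma 2). The two versions give our main result.

**Theorem 1.** *Every CN of size $S$ and bit width $b$ has*

*(a) an exact binarization with $O(S\log S)$ nodes and treewidth at most $b+1$;*

*(b) an exact binarization with $O(S)$ nodes and treewidth at most $b+2$.*

*In both, every node has at most two parents, and every imprecise node is a vacuous root. For rational input, both are computed in polynomial time, without knowledge of a tree decomposition.*

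**Corollary 1.** *Computing the bounds of $P(x_q|x_E)$ in a CN is equivalent to a single-node query in a binary CN on which an iteration of L2U takes $O(S)$ arithmetic operations.*

Trees admit a smaller width, because a child can overwrite the registers of its parent.

**Proposition 1.** *A CN with at most one parent per node and at most $2^k$ states per variable has an exact binarization of polynomial size, indegree at most two and treewidth at most $k+3$.*

### 4.2. Conditional Binarization

Observed nodes save one more unit of width. They also remove the difference between $b$ and $\log W$. For ternary variables, this is the difference between tables of size $4^{w+1}$ and $3^{w+1}$.

**Theorem 2.** *Let $k:=\max_i k_i$. Every CN has conditional binarizations of polynomial size with*

*(a) treewidth at most $\max\{b,\,2k+1\}$;*

*(b) treewidth at most $\log W+O(1)$, where the constant is absolute.*

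*For rational input they are computed in polynomial time, given in case (b) a tree decomposition attaining $W$.*

## 5. Complexity Issues

We now show that little room is left for improvement. The bounds below hold for conditional binarizations, hence also for exact ones, with any indegree and any number of auxiliary nodes.

**Theorem 3.** *(a) Take any directed acyclic graph and numbers of states, with parameters $w$, $b$, $W$. By adding binary leaves one can obtain a Bayesian network, of treewidth at most $\max\{w,2\}$ and bit width at most $b+1$, all of whose conditional binarizations have treewidth at least $\log W-1$.*

*(b) For all $w,k\ge2$ there is a CN of treewidth $w$, with at most $2^k$ states per variable, all of whose conditional binarizations have treewidth at least $(w+1)k$.*

Networks of indegree one have treewidth at most one, so the indegree in Theorem 1 cannot be lowered. Part (a), applied to a single variable, shows that Proposition 1 is optimal up to an additive constant.

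Since $b\le(w+1)k$, Theorems 1–3 give the values in Table 1, where the upper bound in the first row is that of [4]. The first two rows show that, when observed nodes are allowed, imprecision costs exactly one unit of treewidth.

| Original network | Binarization | Optimal worst-case treewidth |
|---|---|---|
| Bayesian | exact or conditional | $(w+1)k-1$ |
| credal | conditional | $(w+1)k$ |
| credal | exact | $(w+1)k$ or $(w+1)k+1$ |

Table 1: Networks of treewidth at most $w$ with at most $2^k$ states per variable, for $w,k\ge2$.

For $w\ge2$ and at most $d$ states, with $d$ arbitrary, Theorems 2(b) and 3(a) show that the optimum for conditional binarizations is $(w+1)\log d+O(1)$.

Linear size is also necessary. Any CN satisfies the next hypothesis after an arbitrarily small perturbation.

**Proposition 2.** *Suppose that the local vertices are positive, and that their first $d_i-1$ coordinates, taken all together, are algebraically independent over $\mathbb Q$. Then specifying a conditional binarization takes at least $S/2$ interval endpoints. With indegree two, it therefore has at least $S/16$ nodes.*

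## 6. Conclusions

The representation theorem of [1] holds with linear size, two parents per node, and a treewidth that does not depend on the credal sets. Two questions about exact binarizations remain open. One is the gap of one in the last row of Table 1. The other is whether $\log W+O(1)$ can be reached without observed nodes.

Corollary 1 concerns only the cost of an iteration of L2U. The new networks are deep, and we make no claim about the accuracy of loopy propagation on them or the number of iterations it needs.

## A. Proofs

**Lemma 1.** *For $j>1$, let $\theta_{\pi j}$ be the probability that the vacuous root of block $(\pi,j)$ equals one, and let $\theta_{\pi1}:=1$. Given $\Pi_i=\pi$, the output of the gadget has mass function*

$$\sum_j\lambda_j\,q_{\pi j},\qquad \lambda_j:=\theta_{\pi j}\prod_{h>j}(1-\theta_{\pi h}). \tag{2}$$

*As $\theta$ varies, this ranges over exactly $K(X_i|\pi)$, independently for different $\pi$.*

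**Proof of Lemma 1.** Say that a block *fires* if $G=1$ after step 2. A block that does not fire leaves $R$ unchanged.

A block that fires resets $R$ to $g_0$ and advances along the Gray code as long as $G$ stays one. The register $G$ is still one after round $t$ with probability $\tau_t$. Hence the walk stops at $g_t$ with probability $\tau_t-\tau_{t+1}=q_{\pi j}(g_t)$, whatever $R$ held before.

Given $\Pi_i=\pi$, the blocks $(\pi,j)$ fire independently with probabilities $\theta_{\pi j}$, and no other block fires. The last one to fire decides the output, which gives (2). The weights sum to one because block $(\pi,1)$ always fires.

Conversely, any probability vector $\lambda$ is obtained from $\theta_{\pi j}:=\lambda_j/(\lambda_1+\dots+\lambda_j)$, taking $\theta_{\pi j}:=1$ when the denominator vanishes. Different $\pi$ use disjoint parameters. ∎

**Lemma 2.** *Let $p:=|\tilde\Pi_i|\ge2$ and $M:=|\Omega_{\Pi_i}|$. There is a deterministic program with $O(M)$ instructions on registers $A_1,\dots,A_p$ (initially holding $\tilde\Pi_i$), $B$ and $T$ with the following property. For each $\pi\in\Omega_{\Pi_i}$ there is a point of the program, the visit of $\pi$, at which*

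$$B\wedge A_r=[\Pi_i=\pi],\qquad r:=\lfloor p/2\rfloor.$$

*No value of $T$ written before a visit is read after it.*

**Proof of Lemma 2.** Concatenate the codes of the parents. A *prefix* means a prefix of the code of some $\pi\in\Omega_{\Pi_i}$. For each prefix $h$ of length $p-r$, do the following.

1. Set $B\leftarrow[(A_1,\dots,A_{p-r})=h]$, bit by bit.
2. Set $A_l\leftarrow A_l\oplus h_l$ for $l=1,\dots,r$. This is meaningful because $r\le p-r$.
3. Traverse the prefixes extending $h$ depth first. Both on entering and on leaving a prefix of length $p-r+l$ with last bit $\gamma$, where $1\le l\le r$, execute
$$T\leftarrow A_{l-1}\wedge[A_{p-r+l}=\gamma],\qquad A_l\leftarrow A_l\oplus T,$$
with $A_0:=1$. The visit of $\pi$ occurs between entering and leaving its full code.
4. Repeat step 2.

By induction from the leaves of the traversal, leaving a prefix undoes the change made on entering it. Therefore steps 1–4 restore all the $A_l$, on every input, and step 1 always tests the original parent bits.

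If $B=0$, the claim at the visits is clear. If $B=1$, step 2 makes $A_1,\dots,A_r$ zero. By induction on $l$, after entering a prefix of length $p-r+l$, the register $A_l$ is one exactly when the input begins with that prefix. The case $l=r$ is the claim.

It remains to count instructions. We show that at most $2^{1-s/2}M$ prefixes have length $p-s$. Number the parents in their order of concatenation, and suppose that such prefixes omit $m$ bits of parent $j$ and the $s-m$ bits of the later parents. Their number is at most

$$2^{k_j-m}\prod_{l<j}d_l\le2^{1-m}\prod_{l\le j}d_l\le 2^{1-m-(s-m)/2}M\le2^{1-s/2}M,$$

where we used $d_l\ge2^{k_l/2}$. Summing over $s$, step 3 costs $O(M)$ in total. The other steps cost $O(p\,2^{-r/2}M)=O(M)$. ∎

**Proof of Theorem 1.** *(a)* The union of the gadgets is acyclic, and the claims on parents and imprecise nodes hold by construction.

The auxiliary nodes of a gadget occur in no other gadget. Summing them out leaves the product over $i$ of the conditional mass functions in Lemma 1. By induction in topological order, unused codes have probability zero. The marginals on $\tilde{\mathbf X}$ of the products of the binary network are thus exactly the products (1). Marginalization commutes with convex hulls, so the binarization is exact.

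Put $p:=|\tilde\Pi_i|\le2\log|\Omega_{\Pi_i}|\le2\log S$. A block has $O(p+d_i)$ instructions, so there are $O(S\log S)$ nodes. The only probabilities to compute are the ratios $\tau_t/\tau_{t-1}$.

Take a tree decomposition attaining $b$ and replace each variable by its bits. The gadget of $X_i$ has $p+k_i+1$ registers, so its bags have size at most $p+k_i+2\le b+2$. Its last bag contains $\tilde\Pi_i\cup\tilde X_i$, and these are the only nodes it shares with the rest of the network. Attach that bag to one containing the bits of the family of $X_i$. This gives a tree decomposition of width at most $b+1$.

*(b)* Keep the gadgets with $p\le1$. For the others, run the program of Lemma 2 up to its last visit. Let $\pi^1,\dots,\pi^M$ be the order of the visits. Let $\Delta^t$ be the $p+1$ nodes held in $A_1,\dots,A_p,B$ at visit $t$, and put $\Delta^0:=\tilde\Pi_i$.

Now set $R\leftarrow0$ and run the blocks of $\pi^M,\dots,\pi^1$, in this reversed order of parent states. In the blocks of $\pi^t$, replace step 2 by two conjunctions with the nodes held in $B$ and $A_r$ at visit $t$.

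The graph is acyclic, since the program of Lemma 2 reads no node of any block. The same blocks fire as before, so Lemma 1 and exactness are unaffected. The gadget now has $O(M+\sum_\pi v_{i\pi}d_i)$ nodes, for a total of $O(S)$.

Let $R^t$ be the nodes in $R$ after the blocks of $\pi^t$, and let $R^{M+1}$ be the initial zeros. Thus $R^1=\tilde X_i$. For $t=1,\dots,M$, list the following two segments of bags.

- First list the bags of the instructions leading from $\Delta^{t-1}$ to $\Delta^t$, each enlarged by $R^t$. They have size at most $(p+3)+k_i$.
- Then list the bags of the blocks of $\pi^t$ on the registers $R,G$, *in reverse order*, each enlarged by $\Delta^t$. They lead from $R^t$ to $R^{t+1}$ and have size at most $(k_i+2)+(p+1)$.

In each segment, $T$ or $G$ is written before it is read, so its nodes are kept only in the segment that creates them. Every other node occurs in consecutive bags, because successive segments meet in $\Delta^t\cup R^t$ or in $\Delta^t\cup R^{t+1}$. All families are covered, and the first bag contains $\tilde\Pi_i\cup\tilde X_i$. Attaching it as in (a) gives bags of size at most $b+3$. ∎

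**Proof of Corollary 1.** Use Theorem 1(b), observe the bits of $X_E$, and compute $[X_q=x_q]$ by a chain of $k_q$ conjunctions. At a node with $p$ parents, L2U processes the messages from and to the parents in $O(p\,2^{2p})$ operations [1, Section 3], which is constant here. The products needed for the messages to the children are obtained from prefix and suffix products, at constant cost per arc. There are $O(S)$ nodes and arcs. ∎

**Proof of Proposition 1.** Roots keep their gadgets. For any other node use $k$ registers $R$, initially holding the bits of the parent padded with zeros, and registers $G,B,H$. Set $H\leftarrow0$. For each parent state $\pi$, compute $B\leftarrow\neg H\wedge[R=\pi]$ bit by bit and set $H\leftarrow H\vee B$. Then run the blocks of $\pi$ on $k$ bits, with step 2 replaced by $G\leftarrow G\wedge B$.

The value of $R$ is unchanged until the true parent state is reached, and afterwards $H$ prevents any further match. So Lemma 1 still holds. The bags have size at most $k+4$. Attach the first bag of each gadget to the last bag of the gadget of its parent. ∎

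**Proof of Theorem 2.** In both constructions we show that the products of the binary network satisfy

$$P(\tilde{\mathbf x},e)=C\prod_iP(x_i|\pi_i), \tag{3}$$

with value zero on unused codes. Here $C>0$ is a constant, and the local mass functions range independently over their credal sets. It follows that $P(e)=C$ throughout the strong extension. Conditioning is then linear, and its image is $K(\mathbf X)$.

*(a)* Make all bits of $\tilde{\mathbf X}$ uniform roots. For each $i$ and $\pi$ add:

- a node $F=[\Pi_i=\pi]$ with parents $\tilde\Pi_i$;
- the gadget of a root variable with credal set $K(X_i|\pi)$, whose output we call $Y$;
- a node $E=[F=0\text{ or }Y=\tilde X_i]$, observed to be one.

For a valid $\mathbf x$, only the $E$ belonging to $\pi_i$ can fail for $X_i$, and it succeeds with probability $P(x_i|\pi_i)$. If some code is unused, take the first such variable in topological order. Its parents have a valid state, and the corresponding $E$ surely fails. This proves (3).

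To a bag containing the bits of the family, attach the bag $\tilde\Pi_i\cup\tilde X_i\cup\{F\}$, then the bag $\tilde X_i\cup Y\cup\{F,E\}$, and then the last bag of the gadget. The sizes of the new bags are at most $b+1$, $2k+2$ and $k+2$.

*(b)* We need two deterministic programs, both of polynomial length. The first compares a number with a constant, scanning its bits with one extra register.

The second computes $u\beta+u'$ from $u<\alpha$ and $u'<\beta$, for constants $\alpha,\beta$, on $\lceil\log\alpha\rceil+\lceil\log\beta\rceil+O(1)$ registers. It scans the bits $u_t$ of $u$ from the least significant. Before round $t$, the partial sum $(u\bmod2^t)\beta+u'$ is less than $2^t\beta$ and occupies $\lceil\log\beta\rceil+t$ registers. Round $t$ extends it by one register, adds $u_t2^t\beta$ in place by schoolbook addition, and releases the register of $u_t$.

Take a tree decomposition attaining $W$. Insert subsets of its bags and merge equal neighbours, so that adjacent bags differ in exactly one variable. For each $i$, hang a new path from a bag containing the family of $X_i$. This path drops one variable at a time, drops $X_i$ last, and ends in $\Pi_i$. Still $|\Omega_U|\le W$ for every bag.

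Give each bag $U$ its own vector $N_U$ of $\lceil\log|\Omega_U|\rceil$ binary nodes, meant to hold the lexicographic rank of the state of $U$. Give each edge between $U$ and $U\cup\{X_j\}$ three vectors $(u,x,u')$. They are meant to hold the rank of the variables of $U$ that precede $X_j$, the state of $X_j$, and the rank of those that follow. Let their ranges have sizes $\alpha,d_j,\beta$. Together they have fewer than $\log W+3$ bits.

Use the two programs to check the three ranges and to compute

$$N_{U\cup\{X_j\}}=(ud_j+x)\beta+u',\qquad N_U=u\beta+u'. \tag{4}$$

Each computation ends by copying its result into new nodes, which we identify with the vector on the left. The second computation keeps $x$ in its registers throughout.

On the last edge of the path for $X_i$, let $\tilde X_i$ be the vector $x$. Add the gadget of $X_i$, treating $\Pi_i$ as one variable coded by $N_{\Pi_i}$, and identify its output with $\tilde X_i$.

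After these identifications a node may have several tables, so we turn tables into evidence. Keep the vacuous roots and make every other node a uniform root. For each precise instruction, add an observed child of the nodes it involves, equal to one with the probability given by the table of that instruction. Add observed children forcing the range checks to succeed.

By (4), the deterministic constraints say that each $N_U$ codes a state of $U$ and that adjacent states agree. By the subtree property, their solutions are in bijection with $\Omega_{\mathbf X}$. Summing over the internal nodes of the gadgets and applying Lemma 1 gives (3).

Finally, replace each bag $U$ by $N_U$. Replace each edge by the paths of its two computations, joined at the bag $\{u,x,u'\}$, and attach the range checks there. Attach the gadget of $X_i$ to the last bag of the computation of $N_{\Pi_i}$, which also contains $\tilde X_i$. Give each observed child a leaf bag of size at most four. This is a tree decomposition with bags of size $\log W+O(1)$. ∎

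For the lower bounds, define the *parity extension* of a CN by adding deterministic binary leaves. For every bit $a$ of a variable, add a copy $L_a$. For every two distinct bits $a,a'$ of one variable, or of two variables in a common family, add their parity $L_{aa'}$. Each leaf has as parents the one or two variables involved. One new bag per leaf shows that the treewidth is at most $\max\{w,2\}$ and the bit width at most $b+1$.

In a binarization of the parity extension, we read the original variables from the nodes $L_a$.

**Lemma 3.** *Suppose that all elements of $K(\mathbf X)$ are positive. Take a conditional binarization of the parity extension, and any tree decomposition of it. Then there are a bag $Y$, a set $U\subseteq\mathbf X$ with $|\Omega_U|\ge W$, and a surjection $\varphi:\Omega_Y\to\Omega_U$ with the following property. For every product $P$ of the binary network, $U=\varphi(Y)$ almost surely under $P(\cdot|e)$.*

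**Proof of Lemma 3.** Take the product that uses the midpoint of every interval, and let $P^\circ$ be its conditional on $e$. A midpoint gives probability zero to a state only if the whole interval does. So whatever holds almost surely under $P^\circ$ holds almost surely under every $P(\cdot|e)$, and we may work with $P^\circ$.

This mass function factorizes over the bags. Hence, given the value of a bag, the nodes in different branches at that bag are mutually independent.

Let $\mathcal T_a$ be the set of bags of which $L_a$ is almost surely a function. It is nonempty, since $L_a$ lies in some bag. It is also connected. Indeed, condition on a bag lying between two of its members. Then $L_a$ is a function of each of two independent vectors, so it is constant.

Suppose that $L_{aa'}$ exists. Choose three bags containing $L_a$, $L_{a'}$ and $L_{aa'}$, respectively, and condition on their median in the tree. The three bits become mutually independent, and their sum modulo two is zero. If one of them were not constant, changing it alone would violate this relation with positive probability. So all three are constant, and the median lies in $\mathcal T_a\cap\mathcal T_{a'}$.

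For each bag $Y$, let $U_Y$ consist of those $X_i$ with $Y\in\mathcal T_a$ for all bits $a$ of $X_i$. The subtrees $\mathcal T_a$ of the bits of a family meet pairwise. By the Helly property of subtrees they have a common bag, so every family lies in some $U_Y$. The bags $Y$ with $X_i\in U_Y$ form an intersection of subtrees, hence a subtree.

The sets $U_Y$ therefore form a tree decomposition of the original network, and one of them has at least $W$ states. It is almost surely a function of its bag. The function is onto, since every state of $\mathbf X$ has positive probability. ∎

We also use the following fact about a conditional binarization:

(∗) *every vertex of a marginal of the original strong extension is the corresponding marginal of $P(\cdot|e)$, for some product $P$ of local vertices of the binary network.*

It holds because conditioning and marginalization map mixtures to mixtures.

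**Proof of Theorem 3.** *(a)* Make all local mass functions uniform and take the parity extension. Lemma 3 gives a bag with $2^{|Y|}\ge W$.

*(b)* Put $d:=2^k$, $m:=(w+1)k$ and $v:=2d\cdot2^{2^{m-1}}+1$. Take $w$ uniform roots and a common child, all with $d$ states. The child is uniform except for one parent state. There its credal set is the convex hull of

$$q_s(x):=\frac{(s+x)^2}{\sum_{x'=0}^{d-1}(s+x')^2},\qquad s=1,\dots,v.$$

The polynomials $s^2,(s+1)^2,(s+2)^2$ span all quadratics in $s$. Thus for each $s_0$ there is an $f$ with $\sum_xf(x)(s+x)^2=(s-s_0)^2$, and this $f$ exposes $q_{s_0}$ as a vertex. The set $K(\mathbf X)$ is an injective affine image of this polytope. So it has $v$ vertices $Q_1,\dots,Q_v$, all positive.

The parity extension has treewidth $w$. Suppose that one of its conditional binarizations has a tree decomposition with all bags of size at most $m$. Merge equal adjacent bags and apply Lemma 3. Here $W=2^m$, so $U=\mathbf X$, $|Y|=m$, and $\varphi$ is a bijection. Every state of $Y$ then has positive probability given $e$, so $Y$ contains no observed node. Moreover, every neighbouring bag misses some node of $Y$.

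Fix a product $P$ of local vertices, and sum out the unobserved nodes outside $Y$, branch by branch. We obtain

$$P(y,e)=\psi(y)\prod_l f_l(y),\qquad y\in\{0,1\}^m, \tag{5}$$

where each $f_l$ is independent of at least one coordinate of $y$. The factor $\psi$ is the table of the node whose family is exactly $Y$, or $1$ if there is no such node. There is at most one, since two such nodes would be parents of each other. As $P$ varies, there are at most $2^{2^{m-1}}$ possibilities for $\psi$.

For a positive mass function $Q$ on $\Omega_{\mathbf X}$ define

$$I(Q):=\prod_{y\in\{0,1\}^m}Q(\varphi(y))^{\sigma(y)},\qquad \sigma(y):=(-1)^{y_1+\dots+y_m}.$$

By (∗), for each $s$ there is a $P$ as above with $Q_s(\varphi(y))=P(y|e)$ for all $y$. For this $P$, all factors in (5) are positive. Each $f_l$ cancels from $I(Q_s)$, by pairing the states that differ only in a coordinate it ignores. The constant $P(e)$ cancels too. Hence $I(Q_s)$ depends only on $\psi$, and it takes at most $2^{2^{m-1}}$ values.

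On the other hand, $I(Q_s)=C\prod_xq_s(x)^{\varepsilon_x}$, with a constant $C>0$ and signs $\varepsilon_x=\pm1$ that do not depend on $s$. This is a ratio of polynomials in $s$ of degree at most $2d$. It is not constant: as $s\to0$, the factor with $x=0$ tends to zero or infinity, while the others have finite nonzero limits.

So $I(Q_s)$ takes each value at most $2d$ times. It therefore takes at least $v/(2d)>2^{2^{m-1}}$ values, a contradiction. ∎

**Proof of Proposition 2.** Let $\mathbb F$ be the field generated by the endpoints of the intervals of the binary network. By (∗), all vertices of $K(\mathbf X)$ have coordinates in $\mathbb F$.

Let $q$ be a vertex of $K(X_i|\pi)$. Choose a function $f$ whose expectation is nonpositive on $K(X_i|\pi)$ and zero only at $q$. The functional $P\mapsto\sum_{x_i}f(x_i)P(x_i,\pi)$ has maximum zero on $K(\mathbf X)$, attained at a vertex $P$. This $P$ is a product of local vertices, so $P(\pi)>0$, and hence $P(X_i|\pi)=q$. Thus $q$ has coordinates in $\mathbb F$.

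The transcendence degree of $\mathbb F$ is therefore at least $\sum_{i,\pi}(d_i-1)v_{i\pi}\ge S/2$, and so is its number of generators. A binary node with at most two parents has at most eight endpoints. ∎
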